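\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{How Accurately Must Link Failures Be Known in Split Federated Learning? Sharp Thresholds for Strongly Convex Losses with a Common Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In split federated learning (SFL), a failed gradient download or model aggregation cancels only the client-side half of an update. Recent analysis keeps the server-side half, divides each half by its exact success probability, and concludes that these failures cost less than a failed upload. We determine how far this conclusion survives when the probabilities are only estimated. We consider smooth, strongly convex losses with condition number $\kappa$ and a common minimizer, one cut layer, and aggregation in every round. Suppose that the joint success probability of download and aggregation is known within a factor $\Lambda$, and put $\delta=\frac{\Lambda-1}{\Lambda+1}$ and $T=\frac{\kappa-1}{2\sqrt\kappa}$. We prove that SFL with the estimated probabilities converges on every instance if and only if $\delta T<1$. Errors in the upload probabilities do not affect this condition. For gradient-based protocols that cannot identify clients, the same threshold is information-theoretic. When $\delta T\ge1$, their asymptotic minimax error equals that of discarding all incomplete updates, up to a factor depending only on the accuracy of the estimates. More generally, when each sampled client comes with $k$ observations of its link, we determine the asymptotic minimax error up to a factor depending only on that accuracy and on $k$. It has thresholds at $\delta^jT=1$ for $j=1,\dots,k$.
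\end{abstract}

\section{Introduction}
Split federated learning (SFL) trains the first layers of a model on edge devices and the remaining layers on an edge server~\cite{thapa}. One update needs three transmissions. The client uploads activations, the edge server sends back their gradients, and the client delivers its sub-model to a Fed server for aggregation. Over a wireless network, each of them can fail.

Wei et al.~\cite{wei} gave a convergence bound that separates these failures. Let $p_i$, $\varphi_i$ and $a_i$ be their probabilities at client $i$, and let $\sigma_s^2$ and $\sigma_c^2$ be the gradient variances of the server-side and client-side layers. The noise of client $i$ enters their bound through
\begin{equation}\label{eq:wei}
\frac{1}{1-p_i}\Big(\sigma_s^2+\frac{\sigma_c^2}{(1-\varphi_i)(1-a_i)}\Big).
\end{equation}
They infer that upload failures matter most, and that a shallow cut protects against the other two kinds. Both conclusions rest on the use of \emph{orphans}, by which we mean server-side updates whose client-side half was lost. To keep orphans without bias, their algorithm divides each half by its own success probability. The analysis assumes that these probabilities are known exactly, and estimation errors are examined only in an experiment.

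The \textbf{main difficulty} is that estimation errors act differently on a split model. In federated learning (FL), a wrong probability changes the weight of a client in the objective~\cite{fednova,fedau}. This does not prevent convergence when the clients share a minimizer, as they do for a well-specified regression model under covariate shift. In SFL, a wrong download or aggregation probability changes the weight of a client \emph{on one side of the cut only}. The two halves of the model then descend different objectives.

We ask how large such an error can be before the advantage in \eqref{eq:wei} is lost, and whether a better protocol can tolerate more. To isolate the effect of splitting, we study strongly convex, smooth losses with a common minimizer, with one cut layer and aggregation in every round. With $\delta$ and $T$ as in the abstract, our contributions are the following.
\begin{itemize}
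\item We find the exact tolerance of the scheme of~\cite{wei}. With estimated probabilities, it converges on every instance if and only if $\delta T<1$ (Theorem~\ref{th:threshold}). For large $\kappa$, this allows a relative error of about $4/\sqrt\kappa$.
\item We prove a lower bound for all protocols that observe gradients but cannot identify clients. If $\delta T\ge1$, then over a long run orphans reduce the minimax error by at most a factor depending on the accuracy of the estimates. Up to that factor, the three failures cost the same and the position of the cut is irrelevant (Corollary~\ref{cor:one}).
\item We determine what can be recovered by observing each sampled link $k$ times (Theorem~\ref{th:minimax}). The asymptotic minimax error has $k$ thresholds, at $\delta^jT=1$. Up to a factor depending only on $k$ and the accuracy of the estimates, it is attained by changing two scalar weights in the update.
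\end{itemize}
These results do not contradict the bound of~\cite{wei}, which concerns nonconvex losses and exact probabilities. They show how far the assumption of exact probabilities can be relaxed.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} describes the model. Section~\ref{sec:conv} proves the convergence threshold and formulates the minimax problem, which Section~\ref{sec:solution} solves. Section~\ref{sec:eval} evaluates the thresholds, and Section~\ref{sec:concl} concludes.

\begin{table}[t]
\centering
\caption{Main Notation.}
\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$K$, $R$, $q_i$ & Draws per round, number of rounds, sampling probabilities\\
$u_i$, $r_i$ & Success probabilities of the upload and of the return path\\
$\hat u_i$, $\hat r_i$ & Their estimates, accurate within factors $\Lambda_u$ and $\Lambda$\\
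$\omega\in\{0,1\}^k$ & Link record of a draw\\
$\mu$, $\beta$, $\kappa$ & Strong convexity, smoothness, and $\kappa=\beta/\mu$\\
$\delta$, $T$ & $(\Lambda-1)/(\Lambda+1)$ and $(\kappa-1)/(2\sqrt\kappa)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}
\textbf{Convergence of SFL.} Han et al.~\cite{han} analyze SFL on heterogeneous data, and Lin et al.~\cite{lin} study the effect of the cut layer and the aggregation interval. Shiranthika et al.~\cite{shiranthika} study packet loss experimentally. The closest work is~\cite{wei}, from which we take the failure model and the update rule. It gives an upper bound for one algorithm with known probabilities.

\textbf{Unknown participation probabilities.} Wrong aggregation weights make FL optimize a reweighted objective~\cite{fednova,fedau}. Wang and Ji~\cite{fedau} estimate the weights from each client's participation history, trading bias against variance. Recent work treats proxy probabilities with bounded error~\cite{behfar} and nonstationary availability~\cite{xiang}. In these works one weight multiplies the whole update of a client, so the two-sided mismatch studied here does not arise.

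\textbf{Missing data.} Observation probabilities known within a bounded factor are standard in the study of biased sampling~\cite{sahoo}. Ma et al.~\cite{ma} obtain minimax rates for mean estimation under related models, where departures from random missingness add an error term. In our problem the minimizer can always be estimated with squared error $O(1/R)$, and the question is whether incomplete observations help. Corrected gradients for missing covariates are studied in~\cite{partial,erasures}. Our use of Chebyshev polynomials for an estimator, and of the dual moment-matching measures for a lower bound, follows the method of Wu and Yang~\cite{wuyang}.

\textbf{Stability of mismatched iterations.} Strang's bound on Jordan products~\cite{strang} implies that a rescaled gradient step still reduces the Euclidean distance to the minimizer when $(\sqrt\Lambda-1)(\sqrt\kappa-1)<2$. This gives a sufficient condition of the right order, but not the exact threshold. The idea of using a non-quadratic Lyapunov function to obtain an exact planar criterion comes from switched systems~\cite{margaliot}.

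We know of no earlier exact threshold, or lower bound over all protocols, for SFL with estimated failure probabilities.

\section{Preliminaries and System Model}\label{sec:model}
\subsection{The SFL Framework}
The model $\w=[\w_c;\w_s]$ has a client-side and a server-side block, with partial gradients $\nabla_c$ and $\nabla_s$. Client $i$ has the loss $f_i(\w)=\E_\xi F_i(\w;\xi)$, where $\xi$ is a mini-batch. Training starts at $\w^0=\mathbf 0$ and lasts $R$ rounds, with aggregation in every round. Each round consists of $K$ independent draws $i\sim\boldsymbol q$ from a finite set of clients. A draw has three parts.
\begin{itemize}
\item \textbf{Upload.} It succeeds with probability $u_i=1-p_i$, and $U\in\{0,1\}$ is its indicator. If $U=1$, the servers obtain $\nabla_sF_i(\w;\xi)$.
\item \textbf{Return path.} This is the gradient download followed by the delivery to the Fed server. It succeeds with probability $r_i=(1-\varphi_i)(1-a_i)$, and $\omega_1$ is its indicator. If $U=\omega_1=1$, the servers also obtain $\nabla_cF_i(\w;\xi)$.
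\item \textbf{Link record.} If $U=1$, the servers see $\omega=(\omega_1,\dots,\omega_k)$. Here $\omega_2,\dots,\omega_k$ are further Bernoulli$(r_i)$ trials of the return path, such as pilot transmissions. The model of~\cite{wei} has $k=1$.
\end{itemize}
Given $i$, the variables $\xi,U,\omega_1,\dots,\omega_k$ are independent. Treating the return path as one link does not weaken our negative results, since their instances can take $a_i=0$ or $\varphi_i=0$.

\subsection{Weighted Updates}
Our algorithms have the form
\begin{equation}\label{eq:update}
\w^{t+1}=\w^t-\frac{\gamma_t}{K}\sum_{\text{draws}}\big[\,W_c\nabla_cF_i(\w^t;\xi)\,;\;W_s\nabla_sF_i(\w^t;\xi)\,\big].
\end{equation}
The weights are functions of $(i,U,\omega)$, and each vanishes when its gradient is not received. Let $m_i>0$ be dataset weights summing to one, and let $\hat u_i,\hat r_i\in(0,1]$ be estimates of $u_i,r_i$. Algorithm~1 of~\cite{wei}, run with these estimates and aggregation in every round, is \eqref{eq:update} with the \emph{plug-in weights}
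\begin{equation}\label{eq:plugin}
W_s=\frac{m_i}{q_i}\frac{U}{\hat u_i},\qquad W_c=\frac{m_i}{q_i}\frac{U\omega_1}{\hat u_i\hat r_i}.
\end{equation}

\section{Convergence Analysis}\label{sec:conv}
\subsection{The Exact Tolerance of the Plug-in Weights}
We make three assumptions throughout.

\begin{assumption}[Losses]\label{as:loss}
Each $f_i$ is $\mu$-strongly convex and $\beta$-smooth. All $f_i$ have the same minimizer $\w^*$, and $\|\w^*\|\le\Delta$ for a given $\Delta>0$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
The stochastic gradients are unbiased. Their client-side and server-side blocks have total variances at most $\sigma_c^2>0$ and $\sigma_s^2>0$.
\end{assumption}

\begin{assumption}[Estimates]\label{as:est}
For given $\Lambda_u\ge1$ and $\Lambda>1$, every client satisfies
\[
u_i/\hat u_i\in[1/\Lambda_u,\Lambda_u],\qquad \rho_i:=r_i/\hat r_i\in[1/\Lambda,\Lambda].
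\]
\end{assumption}

We write
\[
\kappa=\frac\beta\mu,\qquad T=\frac{\kappa-1}{2\sqrt\kappa},\qquad \delta=\frac{\Lambda-1}{\Lambda+1},\qquad D_\rho[\bv_c;\bv_s]=[\rho\bv_c;\bv_s].
\]
Note that $1-\delta\ge1/\Lambda$. Under \eqref{eq:plugin}, client $i$ contributes a positive multiple of $D_{\rho_i}\nabla f_i$ to the mean update. The next lemma gives one Lyapunov function for all these vector fields.

\begin{lemma}\label{lem:lyap}
Let $\Lambda\ge1$ satisfy $\delta T<1$. There is a function $V$ with $\frac12\|\bv\|^2\le V(\bv)\le\frac32\|\bv\|^2$ and $6\Lambda$-Lipschitz gradient such that
\begin{equation}\label{eq:drift}
\big\langle\nabla V(\bv),\,D_\rho\nabla f_i(\w^*+\bv)\big\rangle\ge\frac{\mu(1-\delta T)}{2\Lambda}\|\bv\|^2
\end{equation}
for all $\bv$, all $\rho\in[1/\Lambda,\Lambda]$, and all $f_i$ satisfying Assumption~\ref{as:loss}.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:lyap}.\end{proof}

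\begin{theorem}\label{th:weighted}
Let Assumptions~\ref{as:loss} and~\ref{as:noise} hold. Suppose that the weights in \eqref{eq:update} satisfy
\[
\E[W_s\mid i]>0,\qquad \frac{\E[W_c\mid i]}{\E[W_s\mid i]}\in[1/\Lambda_0,\Lambda_0]\quad\text{for all }i,
\]
and that $\E W_s\ge A>0$, $\E W_s^2\le M_s$ and $\E W_c^2\le M_c$. Suppose that $\tau:=1-\frac{\Lambda_0-1}{\Lambda_0+1}T>0$. Put
\[
\lambda=\frac{A\mu\tau}{4\Lambda_0},\qquad t_0=\frac{12\Lambda_0(M_s+M_c)\beta^2}{\lambda^2},\qquad \gamma_t=\frac{2}{\lambda(t+t_0)}.
\]
Then, for all $R\ge1$,
\begin{equation}\label{eq:rate}
\E\|\w^R-\w^*\|^2\le\frac{384\Lambda_0^3\,(M_s\sigma_s^2+M_c\sigma_c^2)}{A^2\mu^2\tau^2KR}+\frac{3t_0^2\Delta^2}{R^2}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:sgd}.\end{proof}

Our hard instances have one coordinate on each side of the cut. Put $\bar\beta=(\beta+\mu)/2$, $h=\beta\mu/\bar\beta\le2\mu$ and $\one=[1;1]$, and define
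\begin{equation}\label{eq:H}
H_\pm=\begin{pmatrix}\bar\beta\pm hT&h-\bar\beta\\ h-\bar\beta&\bar\beta\mp hT\end{pmatrix},
\qquad\text{so that}\qquad H_\pm\one=h\,[\,1\pm T\,;\,1\mp T\,].
\end{equation}
Since $h^2(1+T^2)=\beta\mu$, both matrices have trace $\beta+\mu$ and determinant $\beta\mu$. Their eigenvalues are therefore $\mu$ and $\beta$.

\begin{theorem}\label{th:threshold}
Consider the plug-in weights \eqref{eq:plugin} under Assumptions~\ref{as:loss}--\ref{as:est}.

(a) If $\delta T<1$, then with the learning rates of Theorem~\ref{th:weighted} every instance satisfies
\[
\E\|\w^R-\w^*\|^2\le\frac{384\Lambda^4\Lambda_u^3}{\mu^2(1-\delta T)^2KR}\sum_i\frac{m_i^2}{q_i\hat u_i}\Big(\sigma_s^2+\frac{\sigma_c^2}{\hat r_i}\Big)+O(R^{-2}).
\]

(b) If $\delta T\ge1$, there is an instance with two quadratic losses on $\mathbb R^2$ such that, for every $K$, every positive $\boldsymbol q$ and all deterministic learning rates $\gamma_t\ge0$,
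\[
\|\E\w^R-\w^*\|=\Delta\prod_{t<R}\big(1+\gamma_th(\delta T-1)\big)\ge\Delta .
\]
In this instance the upload estimates are exact, and both return estimates equal the true average $\sum_im_ir_i$.
\end{theorem}

\begin{proof}
(a) The ratio of the conditional mean weights is $\rho_i$. Apply Theorem~\ref{th:weighted} with $\Lambda_0=\Lambda$, $A=1/\Lambda_u$, $M_s=\Lambda_u\sum_im_i^2/(q_i\hat u_i)$ and $M_c=\Lambda\Lambda_u\sum_im_i^2/(q_i\hat u_i\hat r_i)$.

(b) Fix a common estimate $\hat r\le1/\Lambda$ and let $\w^*=\Delta\one/\sqrt2$. Take two clients with exact gradients, $u_\pm=\hat u_\pm$, and
\[
f_\pm(\w)=\tfrac12(\w-\w^*)^\top H_\pm(\w-\w^*),\qquad m_\pm=\tfrac{1\pm\delta}{2},\qquad \rho_\pm=\Lambda^{\mp1}.
\]
Then $m_\pm\rho_\pm=(1\mp\delta)/2$, so $\sum_im_ir_i=\hat r$. In round $t$, the mean error is multiplied by $I-\gamma_tB$, where $B=\sum_\pm m_\pm D_{\rho_\pm}H_\pm$. By \eqref{eq:H}, both coordinates of $B\one$ equal
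\[
h\Big(\frac{1-\delta}2(1+T)+\frac{1+\delta}2(1-T)\Big)=h(1-\delta T).
\]
The initial error is a multiple of $\one$, which gives the formula.
\end{proof}

\textbf{Insight 1:} The failures that matter least in \eqref{eq:wei} are the ones whose probabilities must be known. Errors in $p_i$ change only the constant in the rate. Errors in $(1-\varphi_i)(1-a_i)$ can prevent convergence exactly when $T>1$ and $\Lambda\ge(T+1)/(T-1)$. Splitting is the cause: if both blocks have the same mean weight, Theorem~\ref{th:weighted} applies with $\Lambda_0=1$ for every $\kappa$.

\subsection{Problem Formulation}
Theorem~\ref{th:threshold} concerns one algorithm. To ask whether another can do better, consider a pool of clients that share the estimates $\hat u_i=\hat u$ and $\hat r_i=\hat r$.

An \emph{anonymous protocol} knows $\hat u$, $\hat r$ and all constants in Assumptions~\ref{as:loss}--\ref{as:est}. It sees the observations listed in Section~\ref{sec:model}, but not the index $i$. It may choose the model for each draw, and its final output $\hat\w$, as arbitrary randomized functions of its past observations. We study
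\[
\textbf{P1}:\qquad \mathcal E_R=\inf_{\text{anonymous protocols}}\ \sup_{\text{instances}}\ \E\|\hat\w-\w^*\|^2 .
\]
The supremum is over all dimensions, client sets, distributions $\boldsymbol q$, losses and link probabilities that satisfy the three assumptions. Anonymity describes large populations in which a device is not seen twice, and the link record describes what can still be learned about each link.

\section{Solution Approach}\label{sec:solution}
\subsection{Solution Overview}
For $j\ge1$ define
\[
\pi_j=\binom{k-1}{j-1}\hat r^{\,j},\qquad \tau_j=\max\{1-\delta^jT,\,0\},\qquad j_*=\min\{j\ge1:\delta^jT<1\}.
\]
Thus $\pi_j=0$ for $j>k$. Define the noise levels
\[
\Psi_*=\sigma_s^2+\frac{\sigma_c^2}{\hat r},\qquad
\Psi_0=\frac{\sigma_s^2}{k\hat r}+\frac{\sigma_c^2}{\hat r},\qquad
\Psi_j=\frac{\sigma_s^2+\sigma_c^2/\pi_j}{\tau_j^2}\quad(1\le j\le k),
\]
where $\Psi_j=\infty$ if $\tau_j=0$. The level $\Psi_*$ is the one in \eqref{eq:wei}.

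\begin{theorem}\label{th:minimax}
There is $C\ge1$, depending only on $\Lambda$ and $\Lambda_u$, with the following property for Problem~\textbf{P1}. Let $1\le k\le1/\hat r$ and $\Psi=\min\{\Psi_0,\Psi_1,\dots,\Psi_k\}$. For all sufficiently large $R$, with the other parameters fixed,
\begin{equation}\label{eq:minimax}
C^{-\min\{j_*,k\}}\,\frac{\Psi}{\mu^2\hat uKR}\ \le\ \mathcal E_R\ \le\ C^{\min\{j_*,k\}}\,\frac{\Psi}{\mu^2\hat uKR}.
\end{equation}
For $k>1/\hat r$, the same bounds hold with $\Psi_*$ in place of $\Psi$ and with factors $C^{\mp1}$.
\end{theorem}

The next two subsections prove the upper and the lower bound. The case $k=1$ is the observation model of~\cite{wei}.

\begin{corollary}\label{cor:one}
For $k=1$ and all sufficiently large $R$, up to factors depending only on $\Lambda$ and $\Lambda_u$,
\[
\mathcal E_R\asymp\frac1{\mu^2\hat uKR}\,\min\Big\{\frac{\sigma_s^2+\sigma_c^2}{\hat r},\ \frac{\sigma_s^2+\sigma_c^2/\hat r}{\tau_1^2}\Big\}.
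\]
\end{corollary}

\textbf{Insight 2:} For $k=1$ and $\delta T\ge1$, the error is of order $(\sigma_s^2+\sigma_c^2)/(\mu^2\hat u\hat rKR)$, which is attained by discarding all orphans. The failure probabilities enter only through the product $\hat u\hat r$. The layers enter only through their total variance, which does not depend on the cut. For $\delta T<1$, it is order-optimal either to discard all orphans or to use the plug-in weights.

\textbf{Insight 3:} The constants in \eqref{eq:minimax} do not blur the thresholds. Fix $\kappa$, $\Lambda$ and $1\le j\le k$, put $\sigma_c^2=\hat r^{\,j}\sigma_s^2$, and let $\hat r\to0$. Then $\Psi/\Psi_*$ stays bounded if $\delta^jT<1$, and grows like $1/\hat r$ if $\delta^jT\ge1$. On the other hand, a record of length $k\ge1/\hat r$ restores the level $\Psi_*$ for every $\kappa$.

\subsection{Upper Bound}
We use \eqref{eq:update} with weights that do not depend on $i$. For large $R$, the first term in \eqref{eq:rate} dominates the second.

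\textit{b1) Matched weights.} Multiply the server-side gradient by the observed success rate of the return path:
\[
W_c=\frac{U\omega_1}{\hat u\hat r},\qquad W_s=\frac{U}{\hat u\hat r}\cdot\frac{\omega_1+\dots+\omega_k}{k}.
\]
For $k=1$ this discards all orphans. Both conditional means equal $u_ir_i/(\hat u\hat r)$, so Theorem~\ref{th:weighted} applies with $\Lambda_0=1$ and
\[
A=\frac1{\Lambda\Lambda_u},\qquad M_c=\frac{\Lambda\Lambda_u}{\hat u\hat r},\qquad M_s=\frac{\Lambda_u}{\hat u}\Big(\frac{\Lambda}{k\hat r}+\Lambda^2\Big).
\]
This attains $\Psi_0$ if $k\hat r\le1$, and $\Psi_*$ otherwise. In the rest of this subsection, $k\hat r\le1$. Then $\pi_{l+1}/\pi_l=\hat r(k-l)/l\le1$ for $1\le l\le k$.

\textit{b2) Chebyshev weights.} Let $\mathcal T_j$ be the Chebyshev polynomial of degree $j$, and let
\[
x(\rho)=\frac{\Lambda+\Lambda^{-1}-2\rho}{\Lambda-\Lambda^{-1}}.
\]
This map sends $[1/\Lambda,\Lambda]$ onto $[-1,1]$, and $x(0)=(\delta+\delta^{-1})/2$. Hence
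\begin{equation}\label{eq:S}
S_j:=\mathcal T_j(x(0))=\tfrac12(\delta^j+\delta^{-j}).
\end{equation}
For $1\le j\le k$ define
\[
P_j(\rho)=\frac{S_j-\mathcal T_j(x(\rho))}{\sqrt{S_j^2-1}}=\sum_{l=1}^jd_l\rho^l .
\]
There is no constant term, by \eqref{eq:S}. On $[1/\Lambda,\Lambda]$, the values of $P_j$ lie in $[1/\Lambda_j,\Lambda_j]$, where
\[
\Lambda_j=\sqrt{\frac{S_j+1}{S_j-1}}=\frac{1+\delta^j}{1-\delta^j}\le\Lambda,\qquad \frac{\Lambda_j-1}{\Lambda_j+1}=\delta^j .
\]
We have $\mathcal T_j(x(\rho))=S_j\prod_{l=1}^j(1-\rho/\zeta_l)$ with roots $\zeta_l\ge1/\Lambda$. Also $S_j/\sqrt{S_j^2-1}\le\Lambda_j$. Therefore $\sum_l|d_l|\le\Lambda(2\Lambda)^j$.

Let $X=\omega_2+\dots+\omega_k$ and $Y_l=\omega_1\binom X{l-1}/\pi_l$, so that $\E[Y_l\mid i]=\rho_i^l$. Counting pairs of $s$-subsets and using $kr_i\le\Lambda$ gives
\[
\E\Big[\binom Xs^2\Bigm|i\Big]=\binom{k-1}s\sum_{n\ge0}\binom sn\binom{k-1-s}n r_i^{s+n}\le\binom{k-1}sr_i^s(1+\Lambda)^s .
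\]
Hence $\E[Y_l^2\mid i]\le(2\Lambda^2)^l/\pi_l\le(2\Lambda^2)^j/\pi_j$ for $l\le j$. Now take
\[
W_s=\frac U{\hat u},\qquad W_c=\frac U{\hat u}\sum_{l=1}^jd_lY_l .
\]
The weight $W_c$ vanishes when $\omega_1=0$, and the ratio of the conditional means is $P_j(\rho_i)$. By Minkowski's inequality, Theorem~\ref{th:weighted} applies whenever $\tau_j>0$, with
\[
\Lambda_0=\Lambda_j,\qquad\tau=\tau_j,\qquad A=\frac1{\Lambda_u},\qquad M_s=\frac{\Lambda_u}{\hat u},\qquad M_c=\frac{\Lambda_u\Lambda^2(8\Lambda^4)^j}{\hat u\pi_j}.
\]
This attains $\Psi_j$ within a factor $C^j$.

\textit{b3) Choice of the order.} We have $\tau_{j_*+1}\ge1-\delta\ge1/\Lambda$, and $\pi_j$ is nonincreasing. So $\Psi_{j_*+1}\le\Lambda^2\Psi_j$ whenever $j_*+1\le j\le k$. It therefore suffices to take the best of the matched weights and those orders $j\in\{j_*,j_*+1\}$ that are at most $k$. These orders are at most $2\min\{j_*,k\}$, which proves the upper bound after enlarging $C$. \hfill$\square$

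\subsection{Lower Bound}
We construct a population in which moving the minimizer along $\one$ changes the observed mean gradients very little. The first lemma turns such a population into a lower bound. We write $\g_i=[g_{i,c};g_{i,s}]$, and expectations are over $i\sim\boldsymbol q$ and its record $\omega$.

\begin{lemma}\label{lem:two}
Fix $\boldsymbol q$, probabilities $r_i$ satisfying Assumption~\ref{as:est}, and signs $s_i\in\{\pm1\}$. Let $G_\pm=\mu I+\be_\pm\be_\pm^\top$ be $2\times2$ matrices with $\|\be_\pm\|^2\le\beta-\mu$. Let $\|\bv\|\ge1$ and $\bv^\top G_\pm\bv\le4\mu$. Put $\g_i=G_{s_i}\bv$ and
\[
J_s=\E\big[\E[g_{i,s}\mid\omega]^2\big],\qquad J_c=\E\big[\omega_1\,\E[g_{i,c}\mid\omega]^2\big].
\]
If $J>0$ and $J\ge J_s/\sigma_s^2+J_c/\sigma_c^2$, then $\mathcal E_R\ge1/(64\hat uKRJ)$ for all sufficiently large $R$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:two}.\end{proof}

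The second lemma bounds $J_s$ and $J_c$ by moments.

\begin{lemma}\label{lem:mom}
Let $k\Lambda\hat r\le1/2$. Put $\nu_{s,l}=\sum_iq_ig_{i,s}\rho_i^l$ and $\nu_{c,l}=\sum_iq_ig_{i,c}\rho_i^l$. Then
\[
J_s\le4\sum_{l=0}^k\binom kl(2\Lambda\hat r)^l\nu_{s,l}^2,\qquad J_c\le2\sum_{l=1}^k(2\Lambda)^l\pi_l\,\nu_{c,l}^2 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{ap:mom}.\end{proof}

\textit{c1) Reduction.} Apply Lemma~\ref{lem:two} to one client with $r_1=\hat r$ and $\be_\pm=\mathbf0$, and let $\bv$ be a coordinate vector. We may take $J=\mu^2\min\{1/\sigma_s^2,\hat r/\sigma_c^2\}\le2\mu^2/\Psi_*$. This proves the lower bound with $\Psi_*$ for every $k$, and so settles the case $k>1/\hat r$.

Let $k\hat r\le1$ and $Q=8\Lambda^3$. By the bound just proved, we may assume
\begin{equation}\label{eq:big}
\Psi>2Q\Psi_* .
\end{equation}
Since $\Psi_0\le\Psi_*/(k\hat r)$, this implies $Qk\hat r\le1$. It also implies $T>1$, because otherwise $\tau_1\ge1/\Lambda$ and $\Psi_1\le\Lambda^2\Psi_*$.

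From now on write $j=j_*$, so that $\delta^{-(j-1)}\le T<\delta^{-j}$. Put $\bar S=(T+T^{-1})/2$. By \eqref{eq:S}, $S_{j-1}\le\bar S<S_j$, and
\begin{equation}\label{eq:gaps}
S_j-\bar S\le\tfrac12\delta^{-j}\tau_j,\qquad
S_j-1\ge S_j-S_{j-1}=\tfrac12\delta^{-j}(1-\delta)(1-\delta^{2j-1})\ge\frac{\delta^{-j}}{2\Lambda^2}.
\end{equation}

\textit{c2) Extrapolation weights.} For $n\ge1$, let $y_0<\dots<y_n$ be the points of $[1/\Lambda,\Lambda]$ with $x(y_a)=\cos(a\pi/n)$. Let
\[
\ell_a=\prod_{b\ne a}\frac{y_b}{y_b-y_a}
\]
be the Lagrange weights for evaluation at zero. Thus $\sum_a\ell_ap(y_a)=p(0)$ for every polynomial $p$ of degree at most $n$. The sign of $\ell_a$ is $(-1)^a=\mathcal T_n(x(y_a))$. Consequently
\begin{equation}\label{eq:lag}
\sum_a\ell_a=1,\qquad\sum_a|\ell_a|=S_n,\qquad\sum_a\ell_ay_a^l=0\ \ (1\le l\le n),\qquad\Big|\sum_a\ell_ay_a^l\Big|\le(2\Lambda)^l\ \ (l>n).
\end{equation}
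For the last bound, the sum equals $(-1)^n\prod_ay_a$ times the $n$th divided difference of $y^{l-1}$. That divided difference is at most $\binom{l-1}n\Lambda^{l-1-n}$ in absolute value. For $n=0$ we take $y_0=\ell_0=1$, and \eqref{eq:lag} still holds.

\textit{c3) The hard population.} Let $\theta$ be either $0$ or
\[
\theta_1=\frac{S_j-\bar S}{S_j-S_{j-1}}\in(0,1].
\]
By \eqref{eq:gaps}, $\theta_1\le\Lambda^2\tau_j$. List the points of order $j$ with their weights multiplied by $1-\theta$, and the points of order $j-1$ with their weights multiplied by $\theta$. Drop zero weights, and call the resulting pairs $(\rho_i,\ell_i)$. Then $\sum_i\ell_i=1$ and
\[
S:=\sum_i|\ell_i|=(1-\theta)S_j+\theta S_{j-1}\ge\bar S .
\]
Create one client for each pair, with
\[
r_i=\rho_i\hat r,\qquad s_i=\operatorname{sign}\ell_i,\qquad q_i=\frac{\ell_i}{Z(1+s_iT)},\qquad
Z=\frac{S+1}{2(T+1)}+\frac{S-1}{2(T-1)}=\frac{ST-1}{T^2-1}.
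\]
The $q_i$ sum to one, and they are positive because $T>1$. Also $r_i\le1$ because $Qk\hat r\le1$. We have $Z\ge1/2$, with equality when $\theta=\theta_1$.

In Lemma~\ref{lem:two} take $G_\pm=H_\pm$ and $\bv=\one$. This is allowed, since $H_\pm$ has eigenvalues $\mu,\beta$ and $\one^\top H_\pm\one=2h\le4\mu$. By \eqref{eq:H}, $g_{i,c}=h(1+s_iT)$ and $g_{i,s}=2h-g_{i,c}$. Hence $\nu_{c,l}=(h/Z)\sum_i\ell_i\rho_i^l$, and \eqref{eq:lag} gives
\[
\nu_{c,l}=0\ \ (1\le l<j),\qquad|\nu_{c,j}|\le4\mu\theta(2\Lambda)^j,\qquad|\nu_{c,l}|\le4\mu(2\Lambda)^l\ \ (l>j).
\]
On the server side, $|\nu_{s,l}|\le8\mu(2\Lambda)^l$ for $l\ge1$, and
\[
\nu_{s,0}=h\Big(2-\frac1Z\Big)=\frac{2hT(S-\bar S)}{ST-1}.
\]
For $\theta=\theta_1$ this is zero. For $\theta=0$ it lies between $0$ and $2h(S_j-\bar S)/(S_j-1)\le4\mu\Lambda^2\tau_j$, by \eqref{eq:gaps}.

\textit{c4) The information bound.} Lemma~\ref{lem:mom} and $Qk\hat r\le1$ give
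\begin{align*}
J_s&\le4\nu_{s,0}^2+256\mu^2\big((1+Q\hat r)^k-1\big)\le4\nu_{s,0}^2+512\mu^2Qk\hat r,\\
J_c&\le32\mu^2\Big(\theta^2Q^j\pi_j+\sum_{l>j}Q^l\pi_l\Big)\le32\mu^2\big(\theta^2Q^j\pi_j+2Q^{j+1}\pi_{j+1}\big).
\end{align*}
The last step uses $Q\pi_{l+1}\le\pi_l/2$ for $l\ge2$. With the better of the two values of $\theta$,
\begin{equation}\label{eq:info}
\frac1{\mu^2}\Big(\frac{J_s}{\sigma_s^2}+\frac{J_c}{\sigma_c^2}\Big)\le
512Q\,\frac{k\hat r}{\sigma_s^2}+64Q^{j+1}\frac{\pi_{j+1}}{\sigma_c^2}+64\Lambda^4Q^j\tau_j^2\min\Big\{\frac1{\sigma_s^2},\frac{\pi_j}{\sigma_c^2}\Big\}.
\end{equation}
By \eqref{eq:big}, both $\sigma_c^2/\hat r$ and $\Lambda^2\sigma_s^2$ are at most $\Psi/2$. We bound the three terms in turn.
\begin{itemize}
\item From $\Psi\le\Psi_0$ we get $k\hat r/\sigma_s^2\le2/\Psi$.
\item The second term vanishes if $j+1>k$. Otherwise $\Psi\le\Psi_{j+1}\le\Lambda^2(\sigma_s^2+\sigma_c^2/\pi_{j+1})$, so $\pi_{j+1}/\sigma_c^2\le2\Lambda^2/\Psi$.
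\item The third term vanishes if $j>k$. Otherwise $\tau_j^2\min\{1/\sigma_s^2,\pi_j/\sigma_c^2\}\le2/\Psi_j\le2/\Psi$.
\end{itemize}
The right side of \eqref{eq:info} is thus at most $C^{\min\{j,k\}}/\Psi$, with $C$ depending only on $\Lambda$. Lemma~\ref{lem:two} completes the proof of Theorem~\ref{th:minimax}. \hfill$\square$

\textbf{Insight 4:} The two instances in the proof of Lemma~\ref{lem:two} have the same $\boldsymbol q$ and the same link probabilities. Exact knowledge of the network-wide link statistics therefore does not help. Nor does adaptive selection among identified clients, if each is used at most once. To see this, give each client an independent hidden type $i\sim\boldsymbol q$. Every assignment is an admissible instance with the same minimizer, and the observations have the same law as in the anonymous model.

\section{Performance Evaluation}\label{sec:eval}
This section evaluates the formulas above; we report no training experiments. Table~\ref{tab:thr} lists the critical error factors. The second column is the sufficient condition obtained from~\cite{strang}, and the others solve $\delta^jT=1$.

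\begin{table}[h]
\centering
\caption{Critical Values of the Error Factor $\Lambda$.}\label{tab:thr}
\begin{tabular}{ccccc}
\toprule
$\kappa$ & Euclidean condition & Exact threshold ($j=1$) & $j=2$ & $j=3$\\
\midrule
$9$ & $4$ & $7$ & $13.93$ & $20.87$\\
$10^2$ & $1.494$ & $1.506$ & $2.633$ & $3.840$\\
$10^4$ & $1.041$ & $1.041$ & $1.329$ & $1.745$\\
$10^6$ & $1.004$ & $1.004$ & $1.094$ & $1.288$\\
\bottomrule
\end{tabular}
\end{table}

The first row can be checked by hand. For $\mu=1$ and $\beta=9$, we have $H_+\one=[4.2;-0.6]$ and $H_-\one=[-0.6;4.2]$. At $\Lambda=7$, the server side weights the two clients in the ratio $7:1$, and the client side weights them in the ratio $1:7$. Both mean updates then vanish on the whole line $\w^*+\mathbb R\one$.

The experiment in~\cite{wei} perturbs the probabilities by random noise and observes mild degradation. This is consistent with our thresholds, which are worst-case statements. In our instances the estimation errors are correlated with the clients' data.

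\section{Conclusion}\label{sec:concl}
For strongly convex, smooth losses with a common minimizer, we have found how accurately the download and aggregation probabilities must be known for plug-in SFL to converge. Beyond the same threshold, no anonymous gradient-based protocol without extra link observations gains more than a constant factor from orphans in the asymptotic worst case. A link record of length about $1/\hat r$ removes the obstruction. Our analysis assumes one cut layer and aggregation in every round. It does not cover protocols that exploit raw activations or loss values, or that follow a fixed client over many rounds. Nonconvex losses, and the removal of the exponential dependence on $\min\{j_*,k\}$ in \eqref{eq:minimax}, remain open.

\appendices
\section{Proof of Lemma~\ref{lem:lyap}}\label{ap:lyap}
We choose $V$ so that $\bv$ bisects the angle between $D_\Lambda\nabla V(\bv)$ and $D_{1/\Lambda}\nabla V(\bv)$.

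\textit{Definition.} Let $\bar\Lambda=(\Lambda+\Lambda^{-1})/2$. For $x\in[-1,1]$ put
\[
\varsigma(x)=\sqrt{1+(\bar\Lambda^2-1)x^2},\qquad b(x)=\frac{(\bar\Lambda-1)x}{1+\varsigma(x)},\qquad\Phi(x)=\int_0^x\frac{b(y)}{1+yb(y)}\,dy .
\]
Since $\varsigma\ge\bar\Lambda|x|$, we have $|b|<1$. Also $xb\ge0$, so $0\le\Phi\le1$. Direct computation gives
\begin{equation}\label{eq:b}
(1+b^2)x+2b=\bar\Lambda(1-b^2)x,\qquad 0\le b'=\frac{\bar\Lambda-1}{\varsigma(1+\varsigma)}\le\frac{\Lambda-1}4 .
\end{equation}
For $\bv\ne\mathbf0$, let $x=(\|\bv_s\|^2-\|\bv_c\|^2)/\|\bv\|^2$ and $\tilde\bv=[-\bv_c;\bv_s]$. Define
\[
V(\bv)=\tfrac12\|\bv\|^2e^{\Phi(x)},\qquad V(\mathbf0)=0 .
\]
The bounds on $V$ follow from $0\le\Phi\le1$. Since $\nabla x=2(\tilde\bv-x\bv)/\|\bv\|^2$,
\[
\nabla V(\bv)=\alpha(x)\big(\bv+b(x)\tilde\bv\big),\qquad\alpha=\frac{e^\Phi}{1+xb}\in(0,e].
\]

\textit{Smoothness.} We have $\alpha'=-\alpha xb'/(1+xb)$, so $|\alpha'|\le eb'$ and $|(\alpha b)'|\le2eb'$. Also $\|\nabla x\|\le2/\|\bv\|$. Away from the origin, the Hessian of $V$ therefore has norm at most $2e+6eb'\le6\Lambda$. At the origin $V$ is differentiable and $\nabla V$ is continuous. Hence $\nabla V$ is $6\Lambda$-Lipschitz.

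\textit{Angles.} Let $\mathbf n=D_\rho\nabla V(\bv)$. Since $\langle\nabla V(\bv),\bv\rangle=e^\Phi\|\bv\|^2$, we have $\|\mathbf n\|\ge\|\bv\|/\Lambda$. We claim that the angle between $\mathbf n$ and $\bv$ is at most $\arctan\delta$.

The angle is zero if one block of $\bv$ vanishes. Otherwise scale to $\|\bv\|=1$, and identify the plane spanned by the two blocks with $\mathbb C$. Then $\bv$ and $\mathbf n/\alpha$ become
\[
z=\|\bv_s\|+\mathrm i\|\bv_c\|,\qquad z_\rho=(1+b)\|\bv_s\|+\mathrm i\rho(1-b)\|\bv_c\| .
\]
Their arguments lie in $(0,\pi/2)$. By \eqref{eq:b},
\[
z_\Lambda z_{1/\Lambda}=(1+b^2)x+2b+2\mathrm i\bar\Lambda(1-b^2)\|\bv_s\|\|\bv_c\|=\bar\Lambda(1-b^2)z^2 .
\]
So $\arg z$ is the midpoint of $\arg z_{1/\Lambda}$ and $\arg z_\Lambda$, and $\arg z_\rho$ lies between these two. With $y=\tan\arg z_1$,
\[
\tan(\arg z_\Lambda-\arg z_{1/\Lambda})=\frac{(\Lambda-\Lambda^{-1})y}{1+y^2}\le\frac{\Lambda-\Lambda^{-1}}2=\frac{2\delta}{1-\delta^2}=\tan(2\arctan\delta).
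\]
This proves the claim.

\textit{Descent.} Let $\g=\nabla f_i(\w^*+\bv)$. Strong convexity and smoothness give $(\beta+\mu)\langle\g,\bv\rangle\ge\beta\mu\|\bv\|^2+\|\g\|^2$ \cite[Theorem~2.1.12]{nesterov}. Equivalently, $\|\g-\bar\beta\bv\|\le c_2\|\bv\|$, where $c_2=(\beta-\mu)/2=T\sqrt{\beta\mu}$. Put $c_1=\bar\beta/\sqrt{1+\delta^2}$. By the claim,
\[
\langle\nabla V(\bv),D_\rho\g\rangle=\langle\mathbf n,\g\rangle\ge(c_1-c_2)\|\mathbf n\|\|\bv\| .
\]
Finally, $c_1^2-c_2^2=\beta\mu(1-\delta^2T^2)/(1+\delta^2)$ and $c_1+c_2\le\beta$. Hence $c_1-c_2\ge\mu(1-\delta T)/2$, and \eqref{eq:drift} follows. \hfill$\square$

\section{Proof of Theorem~\ref{th:weighted}}\label{ap:sgd}
Take $V$ from Lemma~\ref{lem:lyap} with $\Lambda_0$ in place of $\Lambda$. Let $\bv_t=\w^t-\w^*$, write \eqref{eq:update} as $\bv_{t+1}=\bv_t-\gamma_t\mathbf G$, and let $\E_t$ denote expectation given the past. Put $\Sigma=M_s\sigma_s^2+M_c\sigma_c^2$.

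Given $i$, the weights are independent of the mini-batch. So $\E_t\mathbf G$ is a combination of vectors $D_\rho\nabla f_i(\w^t)$ with $\rho\in[1/\Lambda_0,\Lambda_0]$ and positive coefficients $q_i\E[W_s\mid i]$. Lemma~\ref{lem:lyap} gives
\[
\langle\nabla V(\bv_t),\E_t\mathbf G\rangle\ge2\lambda\|\bv_t\|^2 .
\]
Given the clients and the weights, the $K$ mini-batch errors are independent and centered. Applying Jensen's inequality to the remaining part of $\mathbf G$ gives
\[
\E_t\|\mathbf G\|^2\le\Sigma/K+(M_s+M_c)\beta^2\|\bv_t\|^2 .
\]
The choice of $t_0$ ensures $3\Lambda_0\gamma_t(M_s+M_c)\beta^2\le\lambda/2$. By the smoothness of $V$,
\[
\E_tV(\bv_{t+1})\le V(\bv_t)-\tfrac32\gamma_t\lambda\|\bv_t\|^2+\frac{3\Lambda_0\gamma_t^2\Sigma}K\le(1-\gamma_t\lambda)V(\bv_t)+\frac{3\Lambda_0\gamma_t^2\Sigma}K .
\]
We have $t_0\ge2$ because $M_s\ge A^2$. Put $y=t+t_0$ and multiply by $y(y-1)$:
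\[
y(y-1)\,\E V(\bv_{t+1})\le(y-1)(y-2)\,\E V(\bv_t)+\frac{12\Lambda_0\Sigma}{\lambda^2K}.
\]
Summing over $t<R$ yields $R^2\,\E V(\bv_R)\le t_0^2V(\bv_0)+12\Lambda_0\Sigma R/(\lambda^2K)$. The two bounds on $V$ and the value of $\lambda$ give \eqref{eq:rate}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:two}}\label{ap:two}
We use Le Cam's two-point method~\cite{tsybakov}, with instances indexed by $\epsilon\in\{\pm1\}$. In both, $u_i=\hat u$.

\textit{The instances.} Put
\[
\eta^2=\frac1{32\hat uKRJ},\qquad\Gamma=2\eta\sqrt{\mu\beta},\qquad\sigma=\min\{\sigma_c,\sigma_s\}.
\]
Let $R$ be so large that $\sqrt2\,\Gamma\le\sigma/6$ and $\eta\|\bv\|\le\Delta$. Let $\psi$ be the Huber function whose derivative is the identity clipped to $[-2\eta\sqrt\mu,2\eta\sqrt\mu]$, and let $\phi_\pm(\w)=\psi(\langle\be_\pm,\w\rangle)$. Then $\|\nabla\phi_\pm\|\le\Gamma$. Also $\eta\|\g_i\|\le\Gamma$, because $\|G_\pm\bv\|^2\le\beta\,\bv^\top G_\pm\bv$.

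A mini-batch is a triple $z=(z_0,z_c,z_s)\in\{\pm1\}^3$. All clients in both instances use the same function
\[
F(\w;z)=\frac\mu2\|\w\|^2+\frac{\phi_+(\w)+\phi_-(\w)}2+\frac1{\sqrt2}\Big(z_0\frac\sigma\Gamma\,\frac{\phi_+(\w)-\phi_-(\w)}2+z_c\sigma_cw_c+z_s\sigma_sw_s\Big).
\]
In instance $\epsilon$, client $i$ draws $z$ with probability
\begin{equation}\label{eq:law}
\tfrac18\big(1+z_0b_{i,0}+\epsilon z_cb_{i,c}+\epsilon z_sb_{i,s}\big),
\end{equation}
where
\[
b_{i,0}=\frac{\sqrt2\,s_i\Gamma}\sigma,\qquad b_{i,c}=-\frac{\sqrt2\,\eta g_{i,c}}{\sigma_c},\qquad b_{i,s}=-\frac{\sqrt2\,\eta g_{i,s}}{\sigma_s}.
\]
Each coefficient is at most $1/6$ in absolute value, so \eqref{eq:law} is a probability distribution. Taking expectations,
\[
f_i(\w)=\frac\mu2\|\w\|^2+\phi_{s_i}(\w)-\epsilon\eta\langle\g_i,\w\rangle .
\]
This function is $\mu$-strongly convex and $\beta$-smooth. Since $\langle\be_\pm,\bv\rangle^2\le4\mu$, no clipping occurs at $\epsilon\eta\bv$, and the gradient vanishes there. Thus Assumption~\ref{as:loss} holds with $\w^*=\epsilon\eta\bv$.

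Under \eqref{eq:law}, $\E z_0z_c=\E z_0z_s=0$. The $z$-dependent part of $\nabla_cF$ therefore has second moment at most $(\sigma^2+\sigma_c^2)/2\le\sigma_c^2$. The same argument applies to $\nabla_sF$, so Assumption~\ref{as:noise} holds.

\textit{The observations.} For each draw, reveal $U$. If $U=1$, reveal $(\omega,z_0,z_s)$. If moreover $\omega_1=1$, reveal $z_c$. Since $\nabla_sF$ does not involve $z_c$, these data determine the received gradients at every point, by a rule that does not depend on $\epsilon$. The output of any protocol is therefore a randomized function of $KR$ independent copies of these data.

The law of $(U,\omega)$ is the same in both instances. Because \eqref{eq:law} is affine in its coefficients, the law of $z$ given $(U,\omega)$ is again \eqref{eq:law}, with each coefficient replaced by its conditional mean $\bar b=\E[b_i\mid\omega]$. This law and its marginals have density at least $1/2$ with respect to the uniform law.

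Given $(U,\omega)$ with $U=1$, the $\chi^2$-divergence between the two instances is thus at most $8(\bar b_s^2+\omega_1\bar b_c^2)$. It bounds the Kullback--Leibler divergence, so the divergence of all draws together is at most
\[
KR\cdot16\hat u\eta^2\Big(\frac{J_s}{\sigma_s^2}+\frac{J_c}{\sigma_c^2}\Big)\le\frac12 .
\]
By Pinsker's inequality, the two laws of $\hat\w$ have total variation distance at most $1/2$. Every $\hat\w$ satisfies $\|\hat\w-\eta\bv\|^2+\|\hat\w+\eta\bv\|^2\ge2\eta^2$. Integrating against the minimum of the two laws shows that the average of the two risks is at least $\eta^2/2=1/(64\hat uKRJ)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:mom}}\label{ap:mom}
Let $0\le n\le k$, let $\alpha_i\ge0$ have sum $\alpha>0$, and let $y_i$ be real numbers. Put $\nu_l=\sum_i\alpha_iy_i\rho_i^l$. Let $\mathbb P_i$ be the law of $n$ independent Bernoulli$(r_i)$ bits. We claim that
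\begin{equation}\label{eq:gen}
\sum_{\omega\in\{0,1\}^n}\frac{\big(\sum_i\alpha_iy_i\mathbb P_i(\omega)\big)^2}{\sum_i\alpha_i\mathbb P_i(\omega)}\le\frac4\alpha\sum_{l=0}^n\binom nl(2\Lambda\hat r)^l\nu_l^2 .
\end{equation}
Suppose that $\omega$ has $a$ ones. Since $(1-r_i)^n\ge1-k\Lambda\hat r\ge1/2$, the denominator is at least $\frac\alpha2(\hat r/\Lambda)^a$. Expanding $(1-r_i)^{n-a}$ and applying the Cauchy--Schwarz inequality, the numerator is
\[
\hat r^{2a}\Big(\sum_b\binom{n-a}b(-\hat r)^b\nu_{a+b}\Big)^2\le\hat r^{2a}(1+\hat r)^n\sum_b\binom{n-a}b\hat r^{\,b}\nu_{a+b}^2 .
\]
Here $(1+\hat r)^n\le2$. Sum over $\omega$, put $l=a+b$, and use $\binom na\binom{n-a}{l-a}=\binom nl\binom la$. Since $\sum_a\binom la\Lambda^a\le(2\Lambda)^l$, we obtain \eqref{eq:gen}.

For $J_s$, take $n=k$, $\alpha_i=q_i$ and $y_i=g_{i,s}$. For $J_c$, take $n=k-1$, $\alpha_i=q_ir_i$ and $y_i=g_{i,c}$. In the second case $\alpha\ge\hat r/\Lambda$ and $\nu_l=\hat r\,\nu_{c,l+1}$, which gives the stated bound. \hfill$\square$

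\begin{thebibliography}{99}
\bibitem{thapa} C.~Thapa, M.~A.~P. Chamikara, S.~Camtepe, and L.~Sun, ``SplitFed: When federated learning meets split learning,'' in \emph{Proc. AAAI}, 2022.
\bibitem{wei} W.~Wei, Z.~Lin, X.~Liu, H.~Du, D.~Niyato, and X.~Chen, ``Optimizing split federated learning with unstable client participation,'' arXiv:2509.17398, 2025.
\bibitem{fednova} J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor, ``Tackling the objective inconsistency problem in heterogeneous federated optimization,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{fedau} S.~Wang and M.~Ji, ``A lightweight method for tackling unknown participation statistics in federated averaging,'' in \emph{Proc. ICLR}, 2024.
\bibitem{han} P.~Han, C.~Huang, G.~Tian, M.~Tang, and X.~Liu, ``Convergence analysis of split federated learning on heterogeneous data,'' in \emph{Proc. NeurIPS}, 2024.
\bibitem{lin} Z.~Lin, G.~Qu, W.~Wei, X.~Chen, and K.~K. Leung, ``AdaptSFL: Adaptive split federated learning in resource-constrained edge networks,'' arXiv:2403.13101, 2024.
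\bibitem{shiranthika} C.~Shiranthika, Z.~H. Kafshgari, P.~Saeedi, and I.~V. Baji\'c, ``SplitFed resilience to packet loss: Where to split, that is the question,'' in \emph{Proc. MICCAI Workshops}, 2023.
\bibitem{behfar} S.~Behfar and R.~Mortier, ``Robust synchronisation for federated learning in the face of correlated device failure,'' arXiv:2604.16090, 2026.
\bibitem{xiang} M.~Xiang, S.~Ioannidis, E.~Yeh, C.~Joe-Wong, and L.~Su, ``Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning,'' arXiv:2609.04763, 2026.
\bibitem{sahoo} R.~Sahoo, L.~Lei, and S.~Wager, ``Learning from a biased sample,'' arXiv:2209.01754, 2022.
\bibitem{ma} T.~Ma, K.~A. Verchand, T.~B. Berrett, T.~Wang, and R.~J. Samworth, ``Estimation beyond missing (completely) at random,'' arXiv:2410.10704, 2024.
\bibitem{partial} ``Statistical obstructions and algorithms in learning with partial missingness,'' arXiv:2612.36050.
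\bibitem{erasures} ``Learning with erasures,'' arXiv:2612.39885.
\bibitem{wuyang} Y.~Wu and P.~Yang, ``Chebyshev polynomials, moment matching, and optimal estimation of the unseen,'' \emph{Ann. Statist.}, vol.~47, no.~2, pp.~857--883, 2019.
\bibitem{strang} W.~G. Strang, ``Eigenvalues of Jordan products,'' \emph{Amer. Math. Monthly}, vol.~69, no.~1, pp.~37--40, 1962.
\bibitem{margaliot} M.~Margaliot, ``Stability analysis of switched systems using variational principles: An introduction,'' \emph{Automatica}, vol.~42, no.~12, pp.~2059--2077, 2006.
\bibitem{nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.
\bibitem{tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
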